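# SHARP MOBILITY THRESHOLDS FOR DURABLE REPAIR: A LIFETIME LAW IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer linear network is edited once, under a budget on its retained decoder rows, and is then trained by ridge-regularized SGD. Anonymous (2027) separated young from old checkpoints in one rank-40 instance of this problem. Their proof leaves the budgets in $(.0098,.0118)$ undecided and certifies repairability on 7.98% of the tasks. We characterize durable edits in every dimension by one explicit cost function. This gives an asymptotically exact formula for the optimal lifetime in terms of a Bures–Wasserstein distance. It also gives a separation between any two ages at every positive ridge. In the rank-40 instance, the optimal survival probability rises from below $10^{-9}$ to above $1-10^{-9}$ across a budget window narrower than $2\times10^{-5}$, centered at a checkpoint-dependent threshold. We prove the Gaussian limit inside that window for the complete action class. The separation extends to every task and to all caps with $|K-192|\le.08$. The capability gap on repairable tasks increases from $.0768$ to more than $1-10^{-9}$.

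## 1 Introduction

Later training can erase a successful edit (Wen & Zhang, 2025; He et al., 2025; Cheng et al., 2026). Anonymous (2027), cited below as [DR], asked how well the best legal edit can resist this. Their main theorem shows that an old rank-40 checkpoint fails at one mobility budget and succeeds at a larger one. A companion result shows that a young checkpoint succeeds at the smaller budget. These results leave open where the transition lies, how abrupt it is, and whether it exists outside a very small parameter box.

**The mechanism.** Over a short window, ridge moves the predictor along a nearly straight line. A durable edit must therefore place the predictor in a ball centered slightly beyond the teacher. Once the retained rows are chosen, the least factor energy that reaches this ball has an almost exact closed form. The cap thus singles out a set of admissible retained rows, and the critical budget is the distance from the checkpoint to that set.

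**Results.** Theorem 1 proves this description with explicit errors. Theorem 2 and Corollary 3 derive the lifetime law and the general age separation. Theorems 4 and 5 treat the instance of [DR], and Theorem 4 implies its main theorem.

| Rank-40 instance | [DR] | This paper |
|---|---|---|
| Probability of the history event | $\ge.967$ | $>1-10^{-9}$ |
| Low / high capability | $.001$ / $.999$ | $10^{-9}$ / $1-10^{-9}$ |
| Tasks certified repairable | 7.98% | all |
| Young-minus-old gap on those tasks | $>.0768$ | $>1-10^{-9}$ |
| Transition width | $\le2\times10^{-3}$ | $<2\times10^{-5}$ at each checkpoint |
| Ages covered | $0$ and $[1.95,2]$ | $[0,2]$ |
| Caps with a separating budget | $192\pm10^{-5}$ | $192\pm.08$ |

## 2 Operational formulation

The model is that of [DR]. Unmarked norms and inner products are Frobenius.

### 2.1 Learner and tasks

Let $d=r+k$ with $r,k\ge1$, and put $d_1=d+1$. A state $z=(V,W)$ of two $d\times d$ matrices predicts $V(Wx+\delta e_1)$. Inputs are independent and uniform on the sphere of radius $\sqrt d$. For a sample $(x,y)$ put
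$$h=Wx+\delta e_1,\qquad e=Vh-y,\qquad g=(g_V,g_W)=(eh^\top,\;V^\top ex^\top).$$
An update subtracts $\eta(\lambda z+g)$, with $g$ averaged over $m$ fresh samples, and then projects radially onto the cap $\|z\|^2\le K$.

Future labels are $y=Bx$, where $B=\operatorname{diag}(B_r,B_k)$ is symmetric positive definite. Write
$$P=VW,\qquad E=P-B,\qquad \widetilde E=[E,\ \delta Ve_1],\qquad \varrho(z)=\|\widetilde E\|.$$
The future risk is $\varrho^2/2$, and a state is *safe* if $\varrho<\varepsilon$. The first $r$ rows of $V$ form the *retained rows* $A$. The remaining rows form $Z$.

### 2.2 Edits and continuation

From a checkpoint with retained rows $A_0$, a legal edit may choose any state in the cap with $\|A-A_0\|\le\beta\sqrt r$. This endpoint *survives $N$ steps* if it and the next $N$ iterates are safe. The *capability* $\mathcal V_{N,m}(\beta)$ is the supremum of the survival probability over legal endpoints. Randomization cannot increase it. For $\alpha\in(0,1)$, the *lifetime* is $N^\star_\alpha=\sup\{N:\mathcal V_{N,m}(\beta)\ge\alpha\}$.

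### 2.3 The rank-40 instance

Here
$$r=40,\quad k=16,\quad \eta=1/1{,}680{,}000,\quad \lambda=.1,\quad \varepsilon=.008,\quad 0\le\delta\le10^{-3},$$
and the nominal cap is $K=192$. Let $J_0=I_{20}\otimes\operatorname{diag}(1,-1)$, and let $J_\theta$ be its conjugate under rotation by $\theta\in[0,\pi/2]$ in each coordinate pair. The old and future teachers are
$$B_{\rm o}=\operatorname{diag}(2I+.01J_0,\,0),\qquad B=\operatorname{diag}(2I+.01J_\theta,\,I).$$
Old labels have independent coordinate noise, uniform on $[-\nu,\nu]$ with $\nu\le.01$. Old training starts within distance $10^{-3}$ of the pair
$$V=W=\operatorname{diag}\big((2I+.01J_0)^{1/2},\ \sqrt{.05/16}\,I\big).$$
The checkpoint $z_T$ has age $t=\eta T$. It is *young* if $t=0$ and *old* if $t\in[1.95,2]$. Both batch sizes are at least $1867$.

In this instance we keep all further restrictions of [DR]. An edit moves $Z$ by at most $5.2$ and $W$ by at most $24$. It raises the risk for $B_{\rm o}$ by at most $9.6$. Survival also requires that risk to stay below $8.16$.

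## 3 Full-action thresholds and lifetimes

### 3.1 Which retained rows admit a durable edit

Fix $N\ge0$ and $L>0$, and put $\tau=N\eta$ and $p=2e^{-L}$. For $s>0$ define
$$P_s=(1+2\lambda\tau)B-sI=\operatorname{diag}(H,H_k),\qquad 
\mathcal C_s(A)=2\operatorname{tr}P_s+\|G^{-1/2}(H-G)\|^2, \tag{1}$$
where $G=AA^\top$. Set $\mathcal C_s(A)=\infty$ if $G$ is singular.

To state the errors, choose positive numbers $u,M,\sigma,\Lambda,\omega,\varepsilon_\pm,\phi$, with $M\ge1$, such that
$$\begin{gathered}
u^2\ge K-2\operatorname{tr}B+2\sqrt d\,\varepsilon,\qquad M^2-uM\ge\|B\|_{\rm op}+\varepsilon,\\
\sigma^2+u\sigma\le\lambda_{\min}(B_r)-\varepsilon,\qquad \Lambda\ge2M^2+2\lambda,\\
\omega\ge\Lambda\varepsilon\Big(\sqrt{\tfrac{2d_1\eta\tau L}{m}}+\tfrac{4d_1\eta L}{3m}\Big)+\tau\eta(\lambda^2K+\Lambda\varepsilon^2d_1^2)+\tau\delta M\big(\lambda+(d+3)\varepsilon\big),\\
\varepsilon_+\ge(1+\tau\Lambda)\varepsilon+\omega,\qquad 
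\varepsilon_-\le\varepsilon-2\lambda\tau^2\Lambda\|B\|-2\omega,\qquad 
\phi\ge\frac u\sigma+\frac{2\varepsilon_+}{\sigma^2}.
\end{gathered}\tag{2}$$
Assume that
$$\varepsilon<\lambda_{\min}(B),\quad \delta^2d_1\le1,\quad \tau\Lambda\le1,\quad \phi\le1,\quad \Lambda\varepsilon d_1(2+\eta\varepsilon d_1)\le\lambda K. \tag{3}$$

**Theorem 1 (Durable retained rows).** *Under (2) and (3), the following hold.*

*(a) If an endpoint in the cap survives $N$ steps with probability greater than $p$, then its retained rows satisfy $\mathcal C_{s_+}(A)\le K$, where $s_+=\varepsilon_+/\sqrt{d-\phi^2}$.*

*(b) Suppose that $\mathcal C_s(A)\le K$ for some $s>0$ with*
$$\lambda\tau\|B\|^2\le s\operatorname{tr}B,\qquad ds^2+\delta^2\max\{\|A\|_{\rm op}^2,\|H_k\|_{\rm op}\}<\varepsilon_-^2.$$
*Then an explicit endpoint in the cap has retained rows $A$ and survives $N$ steps with probability at least $1-p$.*

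The two directions use the same cost, at values of $s$ near $\varepsilon/\sqrt d$. Neither refers to the checkpoint, so the theorem applies to any constraint on the retained rows.

### 3.2 The lifetime law

Let $G_0=A_0A_0^\top\succ0$ with $G_0\ne B_r$. Let $\Theta\succ0$ solve $\Theta B_r\Theta=G_0$. Write $\Gamma=I-\Theta$ in an orthonormal eigenbasis of $B_r$, whose eigenvalues are $b_i$, and put
$$D^2=\sum_{i,j}\Gamma_{ij}^2\,\frac{b_i+b_j}2,\qquad 
c_0=4D^2\Big/\sum_{i,j}\Gamma_{ij}^2\,\frac{2b_ib_j}{b_i+b_j}.$$
Then $D$ is the Bures–Wasserstein distance between $G_0$ and $B_r$. If these matrices commute, $c_0=4$.

**Theorem 2 (Optimal lifetime).** *Fix $B$, $A_0$, $\lambda>0$, $\kappa\in\mathbb R$, $w\ge0$ and $\alpha\in(0,1)$. Let $\varepsilon\to0$ with arbitrary batch sizes $m\ge1$ and*
$$\delta,\eta=o(\varepsilon),\qquad K=2\operatorname{tr}B+\kappa\varepsilon,\qquad \beta\sqrt r=D-w\sqrt\varepsilon+o(\sqrt\varepsilon).$$
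*Then*
$$\frac{\eta N^\star_\alpha}{\varepsilon}\longrightarrow\ell:=\frac{\kappa+2\sqrt d-c_0w^2}{4\lambda\operatorname{tr}B}, \tag{4}$$
*provided that $0<\ell<\operatorname{tr}B/(\lambda\sqrt d\,\|B\|^2)$. If $\beta\sqrt r$ instead exceeds $D$ by at least a fixed amount, the statement holds with the term $c_0w^2$ omitted. In that case $G_0=B_r$ is allowed.*

**Corollary 3 (Any two ages separate).** *In the same limit, train on the old teacher $\operatorname{diag}(B_r,0)$, with independent bounded centered label noise, from $V=W=\operatorname{diag}(B_r^{1/2},0)$. Suppose that*
$$0<\kappa+2\sqrt d<\frac{4(\operatorname{tr}B)^2}{\sqrt d\,\|B\|^2}.$$
*For any ages $0\le t_1<t_2$ and any $\vartheta\in(0,1)$, there is a deterministic common budget with the following properties. Both checkpoints are immediately repairable with probability tending to one. The lifetime at $t_2$, divided by the lifetime at $t_1$, tends to $\vartheta$ in probability.*

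### 3.3 The rank-40 instance at every age and angle

Define
$$\gamma_b(t)=\frac{b-.1}{1-(.1/b)e^{-2(b-.1)t}},\qquad 
S(t)=I_{20}\otimes\operatorname{diag}\big(\sqrt{\gamma_{2.01}(t)},\sqrt{\gamma_{1.99}(t)}\big),$$
$$D(t,\theta)=\|B_r^{1/2}-.0003I-S(t)\|/\sqrt{40}.$$
Let $R(q)$ be the positive root of $R(2+R/1.42)=\sqrt{(K-192+q)/40}$. Put $p_0=2e^{-23}<2.1\times10^{-10}$.

**Theorem 4 (Explicit separation).** *Fix $K\in[191.92,192.08]$ and any initializer. There is one history event of probability at least $1-2p_0$ on which, for every age $t\le2$ and every angle,*
$$\beta\le D(t,\theta)-R(.1011)-.0002\ \Longrightarrow\ \mathcal V_{840,m}(\beta)\le p_0, \tag{5}$$
$$\beta\ge\big(D(t,\theta)-.997R(.0985)\big)_++.0002\ \Longrightarrow\ \mathcal V_{840,m}(\beta)\ge1-p_0, \tag{6}$$
$$\beta\ge\big(D(t,\theta)-.997R(.1177)\big)_++.00026\ \Longrightarrow\ \mathcal V_{0,m}(\beta)=1. \tag{7}$$
*These three thresholds are nondecreasing in $t$ wherever they are positive. At $K=192$ and old ages, they imply:*

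- *immediate repairability for $\beta\ge.0090+.0007\sin^2\theta$;*
- *capability at most $p_0$ for $\beta\le.0103+.0007\sin^2\theta$;*
- *capability at least $1-p_0$ for $\beta\ge.0112+.0007\sin^2\theta$.*

*For each cap in the stated range, take $\beta=.03528-R(.1011)$. On the same event, the old checkpoint is then repairable for every task. The expected young-minus-old capability gap exceeds $1-10^{-9}$. At $K=192$, the same holds for every $\beta\in[.0097,.0103]$.*

### 3.4 The critical window

The bounds above are uniform over initializers and biases. At an individual checkpoint the transition is much narrower.

**Theorem 5 (Sharp threshold and Gaussian profile).** *Let $K=192$. Fix an angle and an old checkpoint on the event of Theorem 4. There is a number*
$$\beta_c\in[.0103,.0112]+.0007\sin^2\theta$$
*such that, for every future batch size $m\ge1867$,*
$$\mathcal V_{840,m}\big(\beta_c-.0004/\sqrt m\big)\le p_0,\qquad \mathcal V_{840,m}\big(\beta_c+.0004/\sqrt m\big)\ge1-p_0. \tag{8}$$
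*There are also constants $0<c_-\le c_+<\infty$ such that*
$$\lim_{m\to\infty}\mathcal V_{840,m}\big(\beta_c+x/\sqrt m\big)=\begin{cases}\Phi(x/c_+),&x\le0,\\ \Phi(x/c_-),&x\ge0,\end{cases} \tag{9}$$
*where $\Phi$ is the standard normal distribution function.*

The transition therefore has width of exact order $m^{-1/2}$. Appendix E of [DR] proposes this two-scale profile as an unverified hypothesis. Theorem 5 proves it at a fixed checkpoint.

### 3.5 Matched predictors and a predictor-space budget

**Proposition 6.** *In the setting of Theorem 5, the following hold.*

*(a) There is a checkpoint that computes exactly the same function as $z_T$ and has capability at least $1-p_0$ for every $\beta\ge.006$.*

*(b) Replace row mobility by a bound $b$ on the movement of the first $r$ rows of $VW$. Let $X$ consist of the first $r$ rows of $B-V_TW_T$. For $b\in[\|X\|-.0078,\ \|X\|-.0069]$, the old checkpoint is immediately repairable and has capability at most $p_0$. The young checkpoint has capability at least $1-p_0$.*

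## 4 Related work

**The earlier separation.** The problem, the instance and several proof ideas come from [DR]. Its Lemma 12 completes a square with a scalar weight on the retained block. We use a matrix weight adapted to the edit, which makes the two bounds meet. Our endpoint uses the orthogonal completion of its Lemma 13, with arbitrary retained rows and a predictor that anticipates the drift. Our history estimate keeps the reference path and Hessian comparison of its Lemma 10 and adds directional variance bounds. Inequality (15) below is a version of its equation (90). The quadratic relation between lifetime and budget observed there for one policy has the form that (4) establishes for the optimum.

**Edits, age and parameterization.** The studies cited in Section 1 measure how particular edits decay. Dohare et al. (2024) and Springer et al. (2025) show that long training can impair adaptation. Wang et al. (2026) show that function-preserving rescalings change the results of fixed editors. Proposition 6(a) uses such a rescaling, but its conclusion concerns the best of all edits.

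**Tools.** The relation between factor energy and trace norm is standard (Srebro et al., 2004), as are the logistic solutions $\gamma_b$ (Saxe et al., 2014). We take Bures–Wasserstein facts from Bhatia et al. (2019) and concentration from Pinelis (1994). The last step of Theorem 5 is an envelope argument in the tradition of Milgrom & Segal (2002).

## 5 Discussion and limitations

To leading order, durability is set by the energy left over after the retained rows have moved as far as the budget allows. Ridge consumes this reserve at rate $4\lambda\operatorname{tr}B$.

The results concern linear networks, positive ridge and block-diagonal positive definite teachers. Theorem 2 is asymptotic. The number $\beta_c$ is defined by a deterministic minimization, and our explicit bracket for it is wider than the window (8). For its one saved checkpoint, [DR] gives a narrower numerical bracket. We do not let the old history fluctuate jointly with the limit (9). The separating budget in Theorem 4 varies with the cap. In Proposition 6, the matched checkpoint comes from rescaling rather than training, and the predictor budget depends on the realized old predictor.

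No experiment or computer certificate is used. Each decimal inequality below is an evaluation of a displayed formula.

## References

Anonymous. Durable repair under stored-coordinate budgets: A ridge-trained checkpoint separation. Submitted to ICLR, 2027. [DR]

R. Bhatia, T. Jain, and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37:165–191, 2019.

Y. Cheng, P. Youssef, C. Seifert, J. Schlötterer, and Z. Zhao. Can fine-tuning erase your edits? arXiv:2511.05852, 2026.

S. Dohare et al. Loss of plasticity in deep continual learning. *Nature*, 632:768–774, 2024.

F. He, Z. Liu, M. Valentino, and Z. Zhao. How robust is model editing after fine-tuning? arXiv:2506.18428, 2025.

P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70:583–601, 2002.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706, 1994.

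A. Saxe, J. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

J. Springer et al. Overtrained language models are harder to fine-tune. *ICML*, 2025.

N. Srebro, J. Rennie, and T. Jaakkola. Maximum-margin matrix factorization. *NeurIPS*, 2004.

H. Wang, Y. Cui, and B. Li. Same function, different edits. arXiv:2612.22004, 2026.

F. Wen and S. Zhang. Retention analysis of edited knowledge after fine-tuning. arXiv:2507.14198, 2025.

## A The durable-row characterization

### A.1 Concentration

We use the Bernstein form of Theorem 3.4 of Pinelis (1994). Let a martingale in a Hilbert space start at zero. Suppose that its increments have norm at most $b_*$ and that their conditional second moments sum to at most $v_*$. Then, with probability at least $1-2e^{-L}$, its norm never exceeds
$$\sqrt{2v_*L}+2b_*L/3. \tag{10}$$
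For gradient noise, we reveal one sample at a time.

### A.2 Safe states and single updates

**Lemma 7.** *Let $\|z\|^2\le K$ and $\varrho(z)\le\varepsilon$, and put $\Delta=V-W^\top$. Then $\|\Delta\|\le u$, both factors have operator norm at most $M$, and $\sigma_{\min}(A)\ge\sigma$.*

*Proof.* We have $\|\Delta\|^2=\|z\|^2-2\operatorname{tr}P\le u^2$. For a unit vector $y$,
$$\big|\,\|V^\top y\|^2-y^\top Py\,\big|=|\langle V^\top y,\Delta^\top y\rangle|\le u\|V^\top y\|, \tag{11}$$
and the same bound holds with $Wy$ in place of $V^\top y$. Compare with (2). For the last claim, take $y$ supported on the retained coordinates. □

The next estimates use only the cap, the operator bound $M$, and $\varrho\le\varepsilon$. The vector $\tilde x=(x,1)$ has squared norm $d_1$ and second moment $I$, and $e=\widetilde E\tilde x$. Hence $\|e\|^2\le d_1\varepsilon^2$ and $\mathbb E\|e\|^2\le\varepsilon^2$. Condition (3) gives $\|h\|^2\le M^2(d+2)$. For one sample, it follows that
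$$\|g\|^2\le2M^2d_1\|e\|^2,\qquad \max\{\|g_VW+Vg_W\|,\ |\langle z,g\rangle|\}\le2M^2\sqrt{d_1}\,\|e\|. \tag{12}$$
For every batch, the energy before projection is therefore at most
$$(1-\eta\lambda)K+2\eta\Lambda\varepsilon d_1+\eta^2\Lambda\varepsilon^2d_1^2\le K.$$
So the projection is inactive. Multiplying the updated factors gives
$$E^+=E-2\eta\lambda B-\eta\mathcal L E-\eta\xi+\mathcal R. \tag{13}$$
Here $\xi$ is the centered batch average of $g_VW+Vg_W$, and
$$\mathcal LX=XW^\top W+VV^\top X+2\lambda X,\qquad 
\mathcal R=-\eta\delta^2Ve_1e_1^\top W+\eta^2(\lambda V+g_V)(\lambda W+g_W).$$
The operator $\mathcal L$ is self-adjoint with spectrum in $[0,\Lambda]$. We also have
$$\|\mathcal R\|\le\eta\delta\varepsilon M+\eta^2(\lambda^2K+\Lambda\varepsilon^2d_1^2),\qquad 
\|(V^+-V)e_1\|\le\eta M\big(\lambda+(d+2)\varepsilon\big). \tag{14}$$

### A.3 The predictor drifts along a line

**Lemma 8.** *For an endpoint $z_0$ in the cap, put $\hat\varrho_n=\|[E_0-2\lambda n\eta B,\ \delta V_0e_1]\|$. With probability at least $1-p$, every $n\le N$ for which $z_0,\dots,z_{n-1}$ are safe satisfies*
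$$\hat\varrho_n-\tau\Lambda\varepsilon-\omega\le\varrho(z_n)\le\hat\varrho_n+2\lambda\tau^2\Lambda\|B\|+2\omega.$$

*Proof.* Let $\Xi_j=-\eta\sum_{i<j}\xi_i$, stopped at the first unsafe state. By (12), inequality (10) applies with $b_*=2\eta\Lambda\varepsilon d_1/m$ and $v_*=\tau\eta\Lambda^2\varepsilon^2d_1/m$. Thus, with probability at least $1-p$, all $\|\Xi_j\|$ are at most $\omega_0$, the first summand in the lower bound for $\omega$.

Fix $n$ and set $Y_j=E_j-2\lambda(n-j)\eta B-\Xi_j$. Equation (13) becomes
$$Y_{j+1}=Y_j-\eta\mathcal L_jE_j+\mathcal R_j=(I-\eta\mathcal L_j)Y_j-\eta\mathcal L_j(E_j-Y_j)+\mathcal R_j.$$
The first form gives
$$\|Y_n\|\ge\|Y_0\|-\tau\Lambda\varepsilon-\sum_j\|\mathcal R_j\|.$$
Since $I-\eta\mathcal L_j$ is a contraction, the second gives
$$\|Y_n\|\le\|Y_0\|+\tau\Lambda(2\lambda\tau\|B\|+\omega_0)+\sum_j\|\mathcal R_j\|.$$
Now use $\|E_n-Y_n\|\le\omega_0$ and $\tau\Lambda\le1$. By (14), the remainders and the change in $\delta Ve_1$ together contribute at most $\omega-\omega_0$. □

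### A.4 Proof of Theorem 1

Expanding (1) gives $\mathcal C_s(A)=\operatorname{tr}G+\operatorname{tr}(HG^{-1}H)+2\operatorname{tr}H_k$.

**Lower bound over all endpoints.** If survival has probability greater than $p$, it intersects the event of Lemma 8. The endpoint is then safe, and $Y=P-(1+2\lambda\tau)B$ satisfies $\|Y\|\le\varepsilon_+$.

Take $s=s_+$ and $F=\operatorname{diag}(G^{-1}H,I_k)$. Let $P_{rr}$ be the retained block of $P$, and let $\Delta_r$ be the first $r$ rows of $\Delta$. Then $G-P_{rr}=A\Delta_r^\top$. Since $\phi^2\le k$, we have $\|H-P_{rr}\|\le\|Y\|+\sqrt r\,s\le2\varepsilon_+$. Lemma 7 gives
$$\|F-I\|\le\|G^{-1}A\Delta_r^\top\|+\|G^{-1}(H-P_{rr})\|\le\phi.$$
Consequently
$$2\operatorname{tr}F\ge\|F\|^2+d-\phi^2\ge2\|F\|\sqrt{d-\phi^2},$$
and so $\langle F,sI+Y\rangle\ge0$.

Expand $\|W-V^\top F\|^2\ge0$, and use $P=P_s+sI+Y$:
$$K\ge\|V\|^2+2\langle F,P\rangle-\|V^\top F\|^2=\mathcal C_s(A)+2\langle F,sI+Y\rangle\ge\mathcal C_s(A).$$

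**Matching construction.** Since $s<\lambda_{\min}(B)$, we have $H_k\succ0$. Let the $k$ rows of $U$ be an orthonormal basis for the orthogonal complement of the row space of $A$. Gram–Schmidt makes this choice measurable. Set
$$V=\begin{bmatrix}A\\ H_k^{1/2}U\end{bmatrix},\qquad W=\big[A^\top G^{-1}H,\ \ U^\top H_k^{1/2}\big].$$
Then $VW=P_s$, the energy is $\mathcal C_s(A)\le K$, and $\|Ve_1\|^2\le\max\{\|A\|_{\rm op}^2,\|H_k\|_{\rm op}\}$.

The first condition on $s$ gives $\|xB-sI\|^2\le ds^2$ for $0\le x\le2\lambda\tau$. Thus $\hat\varrho_n<\varepsilon_-$ for all $n\le N$. On the event of Lemma 8, induction on $n$ shows that every state is safe. □

## B The lifetime law and general age separation

*Proof of Theorem 2.* The least value of $\|A-A_0\|$ subject to $AA^\top=G$ is the Bures–Wasserstein distance $d_{\rm BW}(G,G_0)$. This is the orthogonal Procrustes formula. Moreover,
$$d_{\rm BW}^2(G,G_0)=\operatorname{tr}G+\operatorname{tr}G_0-\min_{X\succ0}\operatorname{tr}(GX+G_0X^{-1}),$$
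and the unique minimizer solves $XGX=G_0$ (Bhatia et al., 2019, Theorems 1 and 2 and their proofs). At $G=B_r$, this smooth function has value $D^2$ and gradient $\Gamma$.

Fix $x>0$ and take $N=\lfloor x\varepsilon/\eta\rfloor$. Choose $L$ so that $p<\min\{\alpha,1-\alpha\}$. In (2) we can take $M,\sigma,\Lambda$ constant, $u,\phi=O(\sqrt\varepsilon)$, $\omega=o(\varepsilon)$ and $\varepsilon_\pm=(1+o(1))\varepsilon$. Condition (3) eventually holds.

Part (a) of Theorem 1 then applies with $s=(1+o(1))\varepsilon/\sqrt d$. So does part (b), provided that $x<\operatorname{tr}B/(\lambda\sqrt d\,\|B\|^2)$. Its bias term is $o(\varepsilon^2)$ because $\|A\|^2\le K$. In either case, the condition $\mathcal C_s(A)\le K$ reads
$$\|G^{-1/2}(G-H)\|^2\le(q+o(1))\varepsilon,\qquad q=\kappa+2\sqrt d-4\lambda x\operatorname{tr}B,$$
with $H=B_r+O(\varepsilon)$.

If $q<0$, there is eventually no solution. If $q>0$, every solution has bounded trace and hence equals $B_r+O(\sqrt\varepsilon)$. The rescaled solutions $X=(G-B_r)/\sqrt\varepsilon$ therefore converge in Hausdorff distance to the ellipsoid of symmetric matrices
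$$\operatorname{tr}(XB_r^{-1}X)=\sum_{i,j}X_{ij}^2\,\frac{b_i+b_j}{2b_ib_j}\le q.$$
The minimum of $\langle\Gamma,X\rangle/(2D)$ on this ellipsoid is $-\sqrt{q/c_0}$. Hence the distance from $A_0$ to $\{\mathcal C_s\le K\}$ is
$$D-\sqrt{q\varepsilon/c_0}+o(\sqrt\varepsilon).$$

If $x<\ell$, then $q>c_0w^2$, and the capability is eventually at least $1-p$. If $x>\ell$ and $q\ne0$, it is eventually at most $p$. Monotonicity in $N$ proves (4). When the budget exceeds $D$ by a fixed amount, only the sign of $q$ matters. □

*Proof of Corollary 3.* The population gradient flow with $\delta=0$ stays balanced and diagonal in an eigenbasis of $B_r$. Its squared retained entries solve
$$\dot\gamma_i=-2\gamma_i(\gamma_i-b_i+\lambda),\qquad \gamma_i(0)=b_i.$$
They are positive and strictly decreasing. Hence $D(t)^2=\sum_i(\sqrt{b_i}-\sqrt{\gamma_i(t)})^2$ is strictly increasing, and $c_0=4$.

The flow stays a fixed distance inside the cap. On the cap, sample gradients are bounded and the mean gradient is Lipschitz. Inequality (10) and Grönwall's inequality therefore place SGD within $O_{\mathbb P}(\sqrt\eta+\delta^2)=o_{\mathbb P}(\sqrt\varepsilon)$ of the flow up to age $t_2$. By the triangle inequality, this error is absorbed by the $o(\sqrt\varepsilon)$ term in the budget.

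Take $\beta\sqrt r=D(t_2)-w\sqrt\varepsilon$ with $4w^2=(1-\vartheta)(\kappa+2\sqrt d)$. Apply the first case of Theorem 2 at $t_2$ and the second case at $t_1$. Both limits are positive, and their ratio is $\vartheta$. □

## C The explicit rank-40 separation

### C.1 One history event for all ages

Let $z_j^\circ$ be the old population recursion with $\delta=0$, started at the center of the initializer ball. Its two factors are equal and diagonal. Each retained entry follows $v\mapsto v-\eta v(v^2-b+.1)$ and stays in $[\sqrt{b-.1},\sqrt b]$. The remaining entries are positive and decreasing.

On this interval the scalar map is $1$-Lipschitz. The corresponding flow $\sqrt{\gamma_b(t)}$ has second derivative at most $.6$ in absolute value. So the recursion and the flow differ by at most $.6\eta$ up to age $2$.

**Lemma 9.** *With probability at least $1-2p_0$, we have $\|z_j-z_j^\circ\|<.00115$ for all $j\le2/\eta$. On this event, $\|A_T-[S(t),0]\|\le.00116$ at every age $t\le2$.*

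*Proof.* Put $y_j=z_j-z_j^\circ$, and stop at the first exit from the stated radius. Inside it, the factors have operator norm at most $1.42$. The old residual $E_{\rm o}=VW-B_{\rm o}$ has operator norm at most $.1026$. Thus $\|e\|\le.8441$ and $\|g\|\le12.7$. The reference energy is at most $160.1$, so the projection is inactive.

The Hessian form of the regularized loss with $\delta=0$, in a direction $(U,U')$, is
$$\|UW+VU'\|^2+2\langle E_{\rm o},UU'\rangle+.1(\|U\|^2+\|U'\|^2).$$
Its spectrum lies in $[-.0026,4.3]$. The bias adds at most $1.42\times10^{-6}$ to the mean gradient. Therefore $y_{j+1}=\tilde y_j-\eta\zeta_j$, where $\zeta_j$ is the centered batch gradient and
$$\|\tilde y_j\|^2\le\|y_j\|^2+1.1\times10^{-8}\eta.$$

For a unit direction $(U,U')$, put $Y=UW+VU'$, so that $\|Y\|\le2.01$. The component of $g$ in this direction is $e^\top(Yx+\delta Ue_1)$. On the input sphere, $\operatorname{Var}(x^\top Xx)\le2\|X\|^2$ for every matrix $X$. Hence the term $x^\top E_{\rm o}^\top Yx$ has standard deviation at most $.292$. The label-noise and bias terms have total $L^2$ norm at most $.016$. Every directional variance of $g$ is thus at most $.1$.

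Apply (10) twice with $L=23$.

- For the martingale $-2\eta\sum_j\langle\tilde y_j,\zeta_j\rangle$, we may take $b_*=2\times10^{-11}$ and $v_*=4\times10^{-16}$. It stays below $1.4\times10^{-7}$.
- Each term $\eta^2\|\zeta_j\|^2$ lies in $[0,2.3\times10^{-10}]$. Their conditional means sum to at most $2\eta(12.7)^2/1867<1.03\times10^{-7}$. For the centered sum we may therefore take $v_*=2.4\times10^{-17}$. The uncentered sum stays below $1.5\times10^{-7}$.

On both events, a first exit would have
$$\|y_j\|^2\le(1+.022+.14+.15)\times10^{-6}<.00115^2,$$
which is impossible. □

We work on this event from now on.

### C.2 Constants and auxiliary budgets

For $K\in[191.92,192.08]$, $N\le840$ and $m\ge1867$, conditions (2) and (3) hold with
$$L=23,\quad u=.447,\quad M=1.662,\quad \sigma=1.2,\quad \Lambda=5.73,\quad \omega=1.5\times10^{-6},$$
$$\phi^2=.15,\qquad \varepsilon_+=.001074\sqrt{55.85}<.00803,\qquad \varepsilon_-=.007993.$$
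Here $\operatorname{tr}B=96$ and $\|B\|^2=176.004$. The three summands in the bound for $\omega$ are at most $9.7\times10^{-7}$, $10^{-9}$ and $4.8\times10^{-7}$.

Theorem 1(b) permits $s=.001051$ whenever $\|A\|_{\rm op}^2\le2.01$. We use three cases.

| Use | $N$ | $s$ | $192-2\operatorname{tr}P_s$ | $\lVert H^{1/2}-B_r^{1/2}+.0003I\rVert_{\rm op}$ |
|---|---|---|---|---|
| Failure | 840 | $.001074$ | $.101088$ | $\le1.1\times10^{-5}$ |
| Survival | 840 | $.001051$ | $.098512$ | $\le3\times10^{-6}$ |
| Repair | 0 | $.001051$ | $.117712$ | $\le7.3\times10^{-5}$ |

The further restrictions of Section 2.3 hold at every safe state in the cap, as in Lemma 11 of [DR]. To see this, note that each checkpoint has $\|W_T\|\le9$ and $\|Z_T\|\le.23$.

- Encoder movement is at most $\sqrt K+9<24$.
- Summing the identity behind (11) over the last $k$ coordinates gives $\|Z\|^2\le16.032+u\|Z\|$. Thus $\|Z\|\le4.24$, and $Z$ moves by less than $5.2$.
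- Since $\|B-B_{\rm o}\|\le4.002$, the old risk is at most $\frac12(4.002+.008)^2<8.16$.

### C.3 Distance to the admissible rows

In each of the three cases, put
$$C=H^{1/2},\qquad Q=K-2\operatorname{tr}P_s,\qquad D_s=\|C-S(t)\|/\sqrt{40}.$$
Let $R$ be the positive root of $R(2+R/1.42)=\sqrt{Q/40}$. Since $Q\in[.0185,.198]$, we have $R\in[.0107,.035]$.

Write $S(t)=\bar aI+a'J_0$ and $C=\bar cI+c'J_\theta$. The excess $\gamma_b-(b-.1)$ starts at $.1$ and decays at rate $2\gamma_b$, which increases with $b$. Hence $0\le\gamma_{2.01}-\gamma_{1.99}\le.02$, and $0\le a'\le.00363$. Direct evaluation gives
$$0\le c'\le.00354,\qquad \bar c\ge1.4138,\qquad \bar c-\bar a\ge-.0004.$$
The eigenvalues of $C-S(t)$ are $\bar c-\bar a\pm\varsigma$, each with multiplicity $20$, where
$$\varsigma^2=(a'-c')^2+4a'c'\sin^2\theta\le.00717^2.$$
In particular, $D_s>.0102$ implies $C-S(t)\succ0$. These statements also hold with $B_r^{1/2}-.0003I$ in place of $C$.

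**Lemma 10.** *Every $A$ with $\mathcal C_s(A)\le K$ satisfies*
$$\|A-[S(t),0]\|\ge\sqrt{40}\,(D_s-R-5\times10^{-6}).$$
*Some such $A$ has $\|A\|_{\rm op}^2\le2.01$ and $\|A-[S(t),0]\|=\sqrt{40}\,(D_s-.997R)_+$.*

*Proof.* For the lower bound we may assume $D_s>R$, so that $C-S(t)\succ0$. Let $y_i$ be orthonormal eigenvectors of this matrix, with eigenvalues $l_i>0$. Put
$$x_i=\|A^\top y_i\|,\qquad h_i=y_i^\top Hy_i,\qquad n_i=(\sqrt{h_i}-x_i)_+.$$
Cauchy–Schwarz gives $\|G^{-1/2}(H-G)y_i\|\ge|h_i-x_i^2|/x_i$. If $n_i>0$, then $x_i<1.42$. Therefore
$$Q\ge\sum_i n_i^2\,(2+n_i/1.42)^2.$$
Each summand is convex and increasing in $n_i^2$. Jensen's inequality gives $\sum_in_i^2\le40R^2$.

Next, $\sqrt{h_i}\ge y_i^\top Cy_i$. Also $\|S(t)y_i\|^2\le(y_i^\top S(t)y_i)^2+a'^2$, which gives $\|S(t)y_i\|\le y_i^\top S(t)y_i+5\times10^{-6}$. It follows that
$$l_i\le\|(A-[S(t),0])^\top y_i\|+n_i+5\times10^{-6}.$$
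Taking Euclidean norms over $i$ proves the lower bound.

For the construction, let $S'$ be the point on the segment from $S(t)$ to $C$ for which $Y=C-S'$ has norm $\sqrt{40}\min\{D_s,.997R\}$. Take $A=[S',0]$. Its distance from $[S(t),0]$ and its operator norm are as claimed.

We have $\lambda_{\min}(S')\ge\bar c-R-.00363\ge1.375$ and $\|C\|_{\rm op}\le\bar c+.00354$. Since $G^{-1/2}(H-G)=Y+S'^{-1}YC$,
$$\|G^{-1/2}(H-G)\|\le.997\sqrt{40}\,R\Big(2+\frac{R+.00717}{1.375}\Big)\le\sqrt{40}\,R\Big(2+\frac R{1.42}\Big)=\sqrt Q.$$
The second inequality uses $R\le.035$. □

### C.4 Proof of Theorem 4

Combine Theorem 1, Lemma 9, Lemma 10 and the table. The history contributes at most $.00116/\sqrt{40}<1.835\times10^{-4}$ to $\beta$. The total errors in the three cases are strictly below $.0002$, $.0002$ and $.00026$. Since $R(q)$ is increasing, this proves (5)–(7).

Where $D(t,\theta)>.0102$, the matrix in its definition is positive definite. Since $\dot S\prec0$, the function $D(t,\theta)$ is increasing there. Each radius subtracted in (5)–(7) exceeds $.0102$, which proves the monotonicity claim.

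At old ages, $\gamma_b-(b-.1)\in[4.5,6]\times10^{-5}$. For the matrix $B_r^{1/2}-.0003I$, this gives
$$\bar c-\bar a\in[.035487,.035494],\qquad |a'-c'|\le10^{-4},\qquad 4a'c'\in[5.12,5.14]\times10^{-5}.$$
The function $D(t,\theta)$ is concave in $\sin^2\theta$. Its chord and its tangent at zero yield
$$.03548\le D(t,\theta)-.0007\sin^2\theta\le.03552.$$
At $K=192$,
$$R(.1011)<.02492,\qquad .997R(.0985)>.02452,\qquad .997R(.1177)>.02678.$$
The three numerical thresholds follow.

For a general cap in the range, $R'(q)\ge.086$ on $[.1011,.1177]$. Hence $.997R(.1177)-R(.1011)>.0012$. The budget $.03528-R(.1011)$ therefore satisfies both (5) and (7) at old ages, for every angle. Since $D(0,\theta)\le.0072$, the young checkpoint satisfies (6) whenever $\beta\ge.0002$. The expected gap is at least $1-4p_0>1-10^{-9}$. The same argument applies to $\beta\in[.0097,.0103]$ at $K=192$. □

## D The critical window

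Throughout this appendix, $K=192$, $N=840$ and $\tau=1/2000$. Define
$$\mathcal Z=\{a:\ \|a\|^2\le192,\ \varrho(a)\le\varepsilon,\ \|A\|^2\le77.4\},\qquad \mathsf b(a)=\|A-A_T\|/\sqrt{40}.$$
If $\mathsf b(a)\le.012$, then $\|A\|^2<77.36$. So $\mathcal Z$ contains every initially safe legal endpoint at these budgets. Let $\bar z_j(a)$ be the population-gradient path from $a$, and put $f(a)=\varrho(\bar z_N(a))$.

### D.1 Uniform path estimates

On $\mathcal Z$, Lemma 7 holds with $u=.347$ and $M=1.605$. Within distance $.002$ of any $a\in\mathcal Z$, we obtain the following bounds.

- The factors have operator norm at most $1.607$.
- The map $\widetilde E$ is $2.28$-Lipschitz, and $\varrho\le.0126$.
- Regularized sample gradients have norm at most $3.03$, by (12).
- The regularized mean gradient has norm at most $1.415$, and its Jacobian has operator norm at most $5.4$.

The cap calculation of Appendix A.2 remains valid with $(M,\varepsilon)=(1.607,.0126)$. Since $3.03\tau<.002$, every sample path stays in this ball and is never projected. The mean path moves by at most $.00071$, so $f\le.0097$.

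Apply (10) and (12) to the gradient noise, and then apply Grönwall's inequality. For each $a\in\mathcal Z$, with probability at least $1-p_0$,
$$\max_{j\le N}|\varrho(z_j)-\varrho(\bar z_j)|\le2.28^2(.0126)\,e^{5.4\tau}\Big(\sqrt{\tfrac{46d_1\eta\tau}m}+\tfrac{92d_1\eta}{3m}\Big)<\frac{6\times10^{-5}}{\sqrt m}. \tag{$*$}$$

Let $W_r$ be the first $r$ columns of $W$. On $\mathcal Z$, we have $\|A\|\|W_r\|\ge\operatorname{tr}P_{rr}\ge79.9494$. Hence $\|W_r\|^2\ge82.58$ and
$$-2\operatorname{tr}E\ge\|\Delta\|^2\ge(\|W_r\|-\|A\|)^2\ge.0839.$$
Thus $\langle E,B\rangle\le2\operatorname{tr}E+\varepsilon\|B-2I\|\le-.051$.

By (13) and the listed bounds, one mean step changes $\widetilde E$ by $-2\eta\lambda[B,0]$ plus an error of norm at most $.07\eta$. It therefore decreases $\langle E,B\rangle$ by at least $34\eta$. Along the mean path,
$$\langle E_j,B\rangle\le-.051\quad(j\le N),\qquad \langle E_N,B\rangle\le-.068. \tag{15}$$
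Each step increases $\varrho^2$ by at least $2\eta(.2\cdot.051-.0126\cdot.07)>0$. So the mean residual has its unique maximum at step $N$.

### D.2 An improving direction

Consider the vector field
$$\mathbf v(a)=\Big(\begin{bmatrix}A\\0\end{bmatrix},\ [-W_r,\ 0]\Big)+.026\,a.$$
Its first term reduces the imbalance, and its second term spends the energy saved. On $\mathcal Z$,
$$\langle a,\mathbf v\rangle\le77.4-82.58+4.992<0,\qquad \|\mathbf v\|\le14.22.$$
Along its flow, $\mathsf b$ changes at rate at most $1.43$.

The first term leaves the diagonal blocks of $P$ unchanged. Therefore $D\widetilde E(a)\mathbf v$ equals $.052[B,0]$ plus an error of norm at most $1.052\varepsilon$. Together with (15), this shows that $\varrho$ decreases along $\mathbf v$.

The derivative of $a\mapsto\bar z_N(a)$ is within $e^{5.4\tau}-1<.00271$ of the identity. The second derivative of $\widetilde E$ has norm at most one. Hence the derivative of $\widetilde E(\bar z_N(a))$ along $\mathbf v$ equals $.052[B,0]$ plus an error of norm at most
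$$1.052\varepsilon+14.22\,(2.28\cdot.00271+.00071)<.107.$$
Using (15) again,
$$\langle\nabla f,\mathbf v\rangle\le-\frac{.052\cdot.068}{.0097}+.107<-.25. \tag{16}$$

### D.3 The finite-batch window

For $\beta\in[.01,.012]$, let
$$J(\beta)=\min\{f(a):a\in\mathcal Z,\ \mathsf b(a)\le\beta\}.$$
The feasible set is compact, and it is nonempty by Theorem 4. Take $\beta<\beta'\le.012$, and follow $\mathbf v$ from a minimizer at $\beta$ for time $(\beta'-\beta)/1.43$. Energy and $\varrho$ decrease, and $\mathsf b$ stays at most $\beta'$. The path therefore remains in $\mathcal Z$, and (16) gives
$$J(\beta')\le J(\beta)-.17(\beta'-\beta). \tag{17}$$

By $(*)$ and the monotonicity of the mean residual, capability is at least $1-p_0$ when $J\le\varepsilon-6\times10^{-5}/\sqrt m$. It is at most $p_0$ when $J\ge\varepsilon+6\times10^{-5}/\sqrt m$.

Theorem 4 holds for arbitrarily large $m$. It therefore forces
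$$J(.0112+.0007\sin^2\theta)\le\varepsilon\le J(.0103+.0007\sin^2\theta).$$
Define $\beta_c=\min\{\beta:J(\beta)\le\varepsilon\}$. The minimum exists by compactness, and (17) places it in the stated interval. Since $.17\cdot.0004>6\times10^{-5}$, inequality (17) also proves (8).

### D.4 The critical endpoints

Let $\mathcal K$ be the compact set of minimizers at $\beta_c$. On $\mathcal K$, we have $\varrho(a)<f(a)\le\varepsilon$ and $\|A\|^2<77.4$. Only the cap and mobility can be active. Mobility is active, because otherwise (16) would improve the minimizer.

The gradient of $\mathsf b$ is nonzero and has no $W$ component. The gradient of the energy has a nonzero $W$ component. The two gradients are therefore independent. Near $\mathcal K$, there is a smooth vector field $\mathbf n$ whose flow preserves energy and increases $\mathsf b$ at unit rate.

If $f(a)<\varepsilon$ at a point of $\mathcal K$, flowing backward would contradict the definition of $\beta_c$. So $f=\varepsilon$ on $\mathcal K$. The Karush–Kuhn–Tucker conditions give
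$$\nabla f(a)=-2\mu_1a-\mu(a)\nabla\mathsf b(a),\qquad \mu_1,\mu(a)\ge0. \tag{18}$$
The function $\mu=-\langle\nabla f,\mathbf n\rangle$ is continuous on $\mathcal K$. Pairing (18) with $\mathbf v$ and using (16) gives $\mu\ge.17$.

Since projection never occurs, $z_j$ is a polynomial in the endpoint and the batch averages of $\tilde x\tilde x^\top$. The central limit theorem and the delta method therefore apply. Whenever $a_m\in\mathcal Z$ tends to $a\in\mathcal K$,
$$\sqrt m\,\big(\varrho(z_N)-f(a_m)\big)\Rightarrow\mathcal N(0,\Sigma(a)^2),$$
where $\Sigma$ is continuous. All earlier states are safe with probability tending to one.

**Lemma 11.** *$\Sigma(a)>0$ for every $a\in\mathcal K$.*

*Proof.* In this proof, $V,W,E$ are evaluated at $\bar z_N$, and $W_0$ is the encoder of $a$. Let $\mathcal G=(\mathcal G_V,\mathcal G_W)$ be the gradient of $\varrho^2/2$ at $\bar z_N$. Then $\mathcal G_W=V^\top E$ and $\|\mathcal G\|\le2.28\varepsilon$. Lemma 7 and (11) apply at $\bar z_N$. They give $\sigma_{\min}(V)\ge.83$, and the bound on $\|Ve_1\|$ gives $\|E\|\ge.979\varepsilon$.

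We have $\|\varepsilon\nabla f(a)-\mathcal G\|\le.00271\|\mathcal G\|\le.0062\varepsilon$. With $\chi=2\mu_1\varepsilon$, the encoder part of (18) gives
$$\|V^\top E+\chi W_0\|\le.0062\varepsilon.$$
Since $\|W_0\|\le13.86$, it follows that $\chi\ge.058\varepsilon$. Put $F=-E/\chi$. Using $\|W-W_0\|\le.00071$, we obtain
$$\|V^\top F-W\|\le.11,\qquad \|F-I\|\le(.347+.11)/.83\le.56.$$

The batches contribute independently to $\Sigma^2$. The last one contributes $(\eta/\varepsilon)^2$ times the variance of $\langle\mathcal G,g(\bar z_{N-1};x)\rangle$. This is a quadratic polynomial in $x$. The matrix $\mathcal Q$ of its quadratic part is $E^\top(\mathcal G_VW+V\mathcal G_W)$, with $E,V,W$ replaced by their values at step $N-1$.

The two states differ by at most $1.415\eta$, which changes this matrix by at most $8.1\times10^{-8}$. The bias part of $\mathcal G_V$ contributes at most $2.1\times10^{-8}$. Hence $\mathcal Q/\chi^2$ is within $.53$ of
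$$F^\top FW^\top W+(V^\top F)^\top(V^\top F).$$
These two terms differ from $W^\top W$ by at most $3.70$ and $.37$. Also $W^\top W-B=E-\Delta W$ has norm at most $.565$. Altogether,
$$\|\mathcal Q/\chi^2-2B\|\le.53+3.70+.37+1.13<6.$$
The distance from $2B$ to the scalar matrices is $2\sqrt{176.004-96^2/56}>6.7$. So the symmetric part of $\mathcal Q$ is not scalar. The polynomial is then nonconstant on the sphere, and its variance is positive. □

### D.5 The Gaussian profile

Put $\beta_m=\beta_c+x/\sqrt m$. For $a\in\mathcal K$, follow $\mathbf n$ for time $x/\sqrt m$. For large $m$, the resulting endpoint is legal at $\beta_m$ and has
$$f=\varepsilon-\mu(a)x/\sqrt m+o(m^{-1/2}).$$
Its survival probability tends to $\Phi(x\mu(a)/\Sigma(a))$.

Conversely, choose legal endpoints $a_m\in\mathcal Z$ whose survival probabilities are within $1/m$ of the capability. Along any subsequence, pass to a further subsequence with $a_m\to a$. Then $\mathsf b(a)\le\beta_c$, so $f(a)\ge\varepsilon$. If $f(a)>\varepsilon$, the survival probability tends to zero.

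Otherwise $a\in\mathcal K$. Following $\mathbf n$ from $a_m$ for time $-x/\sqrt m$ gives a point that is feasible at $\beta_c$, where $f\ge\varepsilon$. Thus
$$f(a_m)\ge\varepsilon-\mu(a)x/\sqrt m+o(m^{-1/2}),$$
and the upper limit of the survival probability is at most $\Phi(x\mu(a)/\Sigma(a))$.

The capability therefore tends to $\max_{a\in\mathcal K}\Phi(x\mu(a)/\Sigma(a))$. This is (9), with $c_-=\min_{\mathcal K}\Sigma/\mu$ and $c_+=\max_{\mathcal K}\Sigma/\mu$. Theorem 5 is proved. □

## E Proof of Proposition 6

**(a)** Let $\Omega=\operatorname{diag}(1,\ 1.026I_{39},\ I_{16})$. Since $\Omega e_1=e_1$, the pair $(V_T\Omega,\Omega^{-1}W_T)$ computes the same function as $z_T$, including the bias. It also satisfies the checkpoint bounds used in Appendix C.2.

The first diagonal entries of $S(t)$ and $S(0)$ differ by at most $.0358$. The other diagonal entries of $1.026S(t)$ and $S(0)$ differ by at most $.00025$. By Lemma 9,
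$$\|A_T\Omega-[S(0),0]\|\le\sqrt{.0358^2+39(.00025)^2}+.0012<.006\sqrt{40}.$$
Lemma 10 at $t=0$ shows that $[S(0),0]$ satisfies the hypothesis of Theorem 1(b). The resulting endpoint is legal and survives with probability at least $1-p_0$.

**(b)** Pad $X$ with zero rows. By Lemma 9, it is within $.003$ of $\operatorname{diag}(.1I+.01(J_\theta-J_0),0)$. Hence
$$.629\le\|X\|\le.648,\qquad \operatorname{tr}X\ge3.98,\qquad \langle X,B\rangle\ge7.96.$$

For an immediate repair, take $E=-.0078X/\|X\|$, $V=B^{1/2}$ and $W=B^{-1/2}(B+E)$. The charged movement is $\|X\|-.0078$. The energy is $192+2\operatorname{tr}E+\|B^{-1/2}E\|^2<192$. The state is safe because $\varrho^2\le.0078^2+2.01\delta^2<\varepsilon^2$.

By Lemma 8, an endpoint that survives with probability greater than $p_0$ satisfies $\|P-1.0001B\|<.00803$. Pairing its movement with $X/\|X\|$ shows that it costs at least
$$\|X\|+\frac{10^{-4}\cdot7.96}{.648}-.00803>\|X\|-.0069.$$
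No such endpoint is legal from the old checkpoint.

From the young checkpoint, the durable edit of Theorem 4 moves the retained predictor rows by at most $.02\sqrt{40}+.003+.008<.14$. This is within the budget. □
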